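# Wave speeds and the beam limit of scale-invariant regularized entropy-based closures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partially regularized entropy closure of Schotthöfer, Laiu, Frank and Hauck is scale invariant, hyperbolic and entropy dissipative. We ask whether it respects the speed of light, and find that it does not. For every regularization parameter $\gamma$, its largest characteristic speed tends to $2/\sqrt e\approx1.213$ times the speed of light as the moment order $N$ grows. At every fixed order, a beam in a void converges as $\gamma\to0$ to the solution of an explicit nonlinear $2\times2$ system, in which a small signal splits into two equal parts with speeds $1.035$ and $0.178$. We characterize the radial penalties that give a causal closure at all orders. One of them has condition number $O(1/\gamma)$ and moment error $O(\gamma^{1/3}\log(1/\gamma))$ on the whole closed realizable set. For $N\ge3$, no scale-invariant closure generated by a convex entropy, including one given by a neural network, can improve the exponent $1/3$.

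**Keywords:** Kinetic Theory · Entropy Closure · Regularized Optimization · Characteristic Speeds · Singular Limits

## 1 Introduction

Moment methods for radiation transport replace a kinetic equation by a hyperbolic system for a few angular averages. One property that this system should inherit is causality: no signal may travel faster than the particles. Time step restrictions and numerical fluxes are commonly based on this bound.

The entropy-based M$_N$ closure [7] is causal, but it is defined only for realizable moments and is ill-conditioned near beams. The regularization of Alldredge, Frank and Hauck [3] removes both difficulties at the expense of scale invariance. Its solutions converge to a Lipschitz M$_N$ solution as the regularization vanishes, provided that the latter stays away from the boundary of the realizable set [2].

Convex neural network approximations of the entropy [9, 11] rely on scale invariance. To restore it, Schotthöfer, Laiu, Frank and Hauck [10] weight the penalty by the particle density. To retain entropy dissipation, they then multiply the ansatz by $\exp(-\gamma\|\beta\|^2/2)$, where $\beta$ is the Lagrange multiplier. They prove hyperbolicity and estimate the effect of this factor for bounded multipliers. The wave speeds of the resulting system appear not to have been examined.

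Speed bounds are available for learned closures of another type, which model the gradient of the unclosed moment. They were obtained in slab geometry in [5] and in several dimensions in [6]. Those systems are not in conservation form and are not derived from an entropy.

This work determines the effect of the extra factor on wave propagation. In Section 3 we compute the exact speed limit for every radial penalty and deduce a necessary and sufficient condition for causality. In Section 4 we identify the limit $\gamma\to0$ for beams, a regime excluded in [2]. In Section 5 we construct a causal, conservative and entropy dissipative closure in three dimensions, and show that its balance of accuracy and conditioning is optimal up to a logarithm. All proofs are in the appendices.

## 2 Entropy-based moment closures

### 2.1 Kinetic equation and moments

We consider
$$\partial_tf+v\cdot\nabla_xf=Q(f):=\sigma_{\rm s}(x)\big(\langle f\rangle-f\big),\qquad x\in\mathbb T^3=\mathbb R^3/\mathbb Z^3,\quad v\in\mathbb S^2,$$
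where $\sigma_{\rm s}\ge0$ is bounded and $\langle\cdot\rangle$ is the *average* over $\mathbb S^2$. The speed of light is one.

For $N\ge1$, let $m=[1,m_\#]\in\mathbb R^{1+n}$ collect the real spherical harmonics of degree at most $N$, orthonormal for $\langle\cdot\rangle$. (Using the unnormalized integral, as in [10], only rescales $\gamma$.) The blocks $m_\ell$ of degree $\ell$ satisfy the addition theorem:
$$m_\ell(v)\cdot m_\ell(\omega)=(2\ell+1)P_\ell(v\cdot\omega),\qquad\|m(v)\|=N+1.\tag{1}$$

For $u=[u_0,u_\#]$ with $u_0>0$ we write $w=u_\#/u_0$. The closed normalized realizable set is $K=\operatorname{conv}m_\#(\mathbb S^2)$, and positive densities give interior points of $K$. We set
$$\Lambda(\beta)=\log\langle e^{\beta\cdot m_\#}\rangle,\qquad\mathbb E_\beta[X]=\langle Xe^{\beta\cdot m_\#-\Lambda(\beta)}\rangle .$$
The function $\Lambda$ is strictly convex, and $\nabla\Lambda(\beta)=\mathbb E_\beta[m_\#]$.

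### 2.2 Closures generated by a convex function

As in [9, 10], a differentiable convex function $\hat h:\mathbb R^n\to\mathbb R$ generates the entropy $h(u)=u_0\hat h(w)+u_0\log u_0$ and the ansatz
$$f_u=e^{\nabla h(u)\cdot m}=u_0\exp\big(\hat h(w)+1+\beta\cdot(m_\#-w)\big),\qquad\beta=\nabla\hat h(w).\tag{2}$$
The moment system is
$$\partial_tu+\nabla_x\cdot\langle v\otimes m\,f_u\rangle=\langle mQ(f_u)\rangle.\tag{3}$$

Suppose that $\hat h$ is $C^2$ with positive definite Hessian. Then (3) is symmetrizable hyperbolic and dissipates $h$ [9, Theorem 2.1]. Let $h_*$ be the Legendre dual of $h$, and let $j_*(g)=\langle ve^{g\cdot m}\rangle$. The flux Jacobian in direction $\nu$ is $\nabla^2(\nu\cdot j_*)(\nabla^2h_*)^{-1}$, evaluated at $g=\nabla h(u)$. The largest characteristic speed is therefore
$$\lambda_{\max}(u)=\max_{\nu\in\mathbb S^2}\ \max_{\xi\ne0}\ \frac{\xi^\top\nabla^2(\nu\cdot j_*)(g)\,\xi}{\xi^\top\nabla^2h_*(g)\,\xi}.\tag{4}$$
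We call the closure *causal* if $\lambda_{\max}(u)\le1$ whenever $u_0>0$.

This way of testing causality is standard; see [4] and [6, Theorem 3.1]. It shows at once that the fully regularized closure of [3] has speeds below one, since that closure only adds a positive multiple of $\|\xi\|^2$ to the denominator.

### 2.3 Scale-invariant regularization

**Definition 1.** A *penalty* is a smooth even function $\varphi:\mathbb R\to\mathbb R$ with $\varphi''>0$ and $\varphi'(r)\to\infty$ as $r\to\infty$. Its closure is generated by
$$\hat h(w)=\max_\beta\{\beta\cdot w-\Phi(\beta)\}-1,\qquad\Phi(\beta)=\Lambda(\beta)+\varphi(\|\beta\|).\tag{5}$$

The closure of [10] corresponds to the *quadratic penalty* $\varphi(r)=\gamma r^2/2$. Every closure in Definition 1 is smooth on $\{u_0>0\}$ and invariant under scaling and rotations. From (2) and (5),
$$w=\nabla\Phi(\beta),\qquad f_u=u_0e^{-\varphi(\|\beta\|)}e^{\beta\cdot m_\#-\Lambda(\beta)},\qquad h_*(g)=e^{\varphi(\|g_\#\|)}\langle e^{g\cdot m}\rangle.\tag{6}$$

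## 3 Characteristic speeds of regularized closures

Let $S_N(\varphi)$ be the supremum of $\lambda_{\max}$ over $\{u_0>0\}$ at order $N$, and set
$$\Sigma(r)=e^{-\varphi(r)}\Big(1+\frac{\varphi'(r)^2}{\varphi''(r)}\Big).$$

**Theorem 1.** *For every penalty, every order and every state, $\lambda_{\max}(u)<\Sigma(\|\beta\|)$. Moreover,*
$$\lim_{N\to\infty}S_N(\varphi)=\sup_{r\ge0}\Sigma(r).$$

*Proof.* See A.1.

**Corollary 1.** *For the quadratic penalty and every $\gamma>0$,*
$$S_N\le\frac2{\sqrt e}\qquad\text{and}\qquad\lim_{N\to\infty}S_N=\frac2{\sqrt e}.$$
*For every fixed $N\ge1$,*
$$\liminf_{\gamma\to0}S_N\ge\frac{4N+1}{2N+1}\,\frac1{\sqrt e}>1.$$

*Proof.* See A.2.

The excess speed is thus not a regularization error that vanishes with $\gamma$. For $N=4$ the last bound exceeds $1.14$. Theorem 1 also tells us which penalties avoid the problem.

**Corollary 2.** *A penalty gives a causal closure at every order if and only if $e^\varphi-1$ is positive and log-convex. In particular, a penalty whose ansatz is exact at isotropic states, that is, one with $\varphi(0)=0$, violates causality at all large orders.*

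*Proof.* See A.2.

A convex approximation of the entropy cannot remove the excess speed while remaining accurate. This holds even if only function values are approximated.

**Lemma 1.** *Let $\hat h$ and $\hat h_k$ be $C^2$ with positive definite Hessians, and suppose that $\hat h_k\to\hat h$ uniformly on a neighborhood $W$ of $w^*$. Then the speeds $\lambda^k_{\max}$ of the closures generated by $\hat h_k$ satisfy*
$$\liminf_{k\to\infty}\ \sup_{w\in W}\lambda^k_{\max}([1,w])\ge\lambda_{\max}([1,w^*]).$$

*Proof.* See A.3.

## 4 Beams in the limit of vanishing regularization

The suprema in Section 3 include non-realizable states. We now show that causality also fails for realizable data. In this section the penalty is quadratic and $Q=0$.

Fix $\omega\in\mathbb S^2$. With $\Delta$ the Laplace–Beltrami operator, put
$$D=\|\Delta m_\#(\omega)\|,\qquad d=-\Delta m_\#(\omega)/D.$$
For a smooth function $\rho^{\rm in}>0$ and a constant $s_0>0$, consider the data
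$$u^\gamma(0,x)=\rho^{\rm in}(x)\,[1,w_\gamma],\qquad w_\gamma=m_\#(\omega)+\sqrt\gamma\,(s_0-s_0^{-1})\,d+o(\sqrt\gamma),\tag{7}$$
where $w_\gamma$ does not depend on $x$.

A perfect beam corresponds to $s_0=1$. Smooth positive beams are included as well, since the spherical heat kernel centered at $\omega$ has moments $m_\#(\omega)-\tau Dd+O(\tau^2)$ at time $\tau$. An angular width $\sqrt\tau=o(\gamma^{1/4})$ gives $s_0=1$, and widths proportional to $\gamma^{1/4}$ give every $s_0\in(0,1)$.

The limit is governed by a system for two positive functions $\rho$ and $s$, which does not depend on $N$:
$$\begin{aligned}\partial_t\rho+\omega\cdot\nabla_x\big(\rho\,e^{-s^2/2}\big)&=0,\\ \partial_t\big(\rho\,(s-s^{-1})\big)-\omega\cdot\nabla_x\big(\rho\,s^{-1}e^{-s^2/2}\big)&=0.\end{aligned}\tag{8}$$
We show in B.1 that (8) is symmetrizable hyperbolic, so smooth solutions exist locally in time.

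**Theorem 2.** *Let $N\ge1$, and let $(\rho,s)$ be a smooth positive solution of (8) on $[0,T]\times\mathbb T^3$ with data $(\rho^{\rm in},s_0)$. For all small $\gamma$, the system (3) with data (7) has a smooth solution $u^\gamma$ on $[0,T]$. As $\gamma\to0$,*
$$u^\gamma\to\rho\,m(\omega)\qquad\text{and}\qquad\sqrt\gamma\,\|\beta\|\to s\qquad\text{uniformly on }[0,T]\times\mathbb T^3.$$

*Proof.* See B.1.

The kinetic equation transports the beam to $\rho^{\rm in}(x-t\omega)\,m(\omega)$. In contrast, (8) gives $\partial_t\rho=-e^{-s_0^2/2}\,\omega\cdot\nabla\rho^{\rm in}$ at $t=0$. The regularized solutions therefore converge to the wrong limit unless $\omega\cdot\nabla\rho^{\rm in}\equiv0$. The variable $s$ cannot be read off from the limiting moments, yet it determines their flux.

**Corollary 3.** *Let $s_0=1$ and*
$$\lambda_\pm=\frac1{\sqrt e}\Big(1\pm\frac1{\sqrt2}\Big),\qquad\lambda_+=1.0354\ldots,\quad\lambda_-=0.1776\ldots$$

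*(i) Two of the characteristic speeds at $[1,w_\gamma]$ in direction $\omega$ converge to $\lambda_\pm$.*

*(ii) If $\rho^{\rm in}=1+\kappa\psi$ with $\psi$ smooth, then as $\kappa\to0$, uniformly on bounded time intervals,*
$$\rho(t,x)=1+\tfrac\kappa2\,\psi(x-\lambda_+t\omega)+\tfrac\kappa2\,\psi(x-\lambda_-t\omega)+O(\kappa^2).$$

*(iii) For every $N$ and all small $\gamma$, there is a smooth solution of (3) with the following property. Its data are moments of a positive density and equal a constant state outside a ball $B$. At some time $t>0$ it differs from that state at a point $x$ with $\operatorname{dist}(x,B)>t$.*

*Proof.* See B.2.

By (i) and Lemma 1, for small $\gamma$ every sufficiently accurate convex network approximation of this entropy, with a continuous positive definite Hessian, has speeds above $1.03$ inside the realizable set.

## 5 A causal scale-invariant regularization

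### 5.1 Construction and moment reconstruction error

Guided by Corollary 2, we define for $0<\varepsilon\le\frac12$
$$\varphi_\varepsilon(r)=\log\Big(1+\varepsilon e^{\varepsilon^2r^2}+e^{\varepsilon r^2-1/\varepsilon}\Big).\tag{9}$$
The second term supplies uniform convexity, and the third acts as a steep wall near $r=1/\varepsilon$. Replacing the quadratic penalty by (9) requires no additional velocity integrals. We abbreviate
$$\ell_\varepsilon=2+\log\big(1+5(N+1)^3/\varepsilon\big).$$

**Theorem 3.** *The function $\varphi_\varepsilon$ is a penalty, and its closure has the following properties at every order.*

*(i) It is causal.*

*(ii) $\varepsilon^3I\le\nabla^2\Phi\le\big((N+1)^2+11\big)I$. In particular, $\nabla\hat h$ is $\varepsilon^{-3}$-Lipschitz.*

*(iii) For every $u$ with $u_0>0$,*
$$\|\langle mf_u\rangle-u\|\le6(N+1)\,\varepsilon\,u_0\,\big(\hat h(w)+3\big).$$

*(iv) For every $w\in K$, we have $\hat h(w)+3\le\ell_\varepsilon$.*

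*Proof.* See C.1.

With $\gamma=\varepsilon^3$, the condition number is $O(1/\gamma)$, as in [10, Lemma 4]. By (iii) and (iv), the relative moment error is $O(\gamma^{1/3}\log(1/\gamma))$ on all of $K$. The price is paid in the interior of $K$, where the error is of order $\gamma^{1/3}$ instead of $\gamma$.

### 5.2 Entropy solutions and beams

Since (iii) bounds the error by the entropy, the bound propagates in time, even if the solution forms shocks or leaves the realizable set. By an *entropy solution* we mean a weak solution $u\in L^\infty(0,T;L^1)$ of (3) with data $u^{\rm in}$, such that $u_0>0$ almost everywhere and $\int h(u(t))\,dx\le\int h(u^{\rm in})\,dx$ for almost every $t$. As in [2], the existence of such a solution is a hypothesis.

**Theorem 4.** *Let $u$ be an entropy solution for the penalty $\varphi_\varepsilon$. Assume that $u^{\rm in}$ is bounded, $w^{\rm in}(x)\in K$ and $\int u_0^{\rm in}dx=1$. Then for almost every $t$,*
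$$\int\|\langle mf_u\rangle-u\|\,dx\le6(N+1)\,\varepsilon\Big(\ell_\varepsilon+\int u_0^{\rm in}\log u_0^{\rm in}\,dx\Big).\tag{10}$$
*Suppose in addition that $Q=0$ and $u^{\rm in}=\sum_{i=1}^k\rho_i^{\rm in}(x)\,m(\omega_i)$, with $\rho_i^{\rm in}\ge0$ and $k\le N$ distinct directions. Then for $\psi\in C^1(\mathbb T^3)$ and almost every $t$,*
$$\Big\|\int\psi(x)\Big(u(t,x)-\sum_i\rho_i^{\rm in}(x-t\omega_i)\,m(\omega_i)\Big)dx\Big\|\le C(1+t)\,\|\psi\|_{C^1}\sqrt{\varepsilon\log(1/\varepsilon)},$$
*where $C$ depends only on $N$ and the data.*

*Proof.* See C.2.

Thus (9) recovers the ability of M$_N$ models to transport crossing beams exactly (see, e.g., [1]). By Theorem 2, the quadratic penalty loses it already for one beam.

### 5.3 Optimality of the exponent

The next bound applies to every closure of the form (2), causal or not. It covers input convex neural networks of any size, however they are trained.

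**Theorem 5.** *For each $N\ge3$ there is $c_N>0$ with the following property. If $\hat h:\mathbb R^n\to\mathbb R$ is convex and $\nabla\hat h$ is Lipschitz with constant $L\ge1$, then*
$$\sup_{w\in K}\big\|\langle mf_{[1,w]}\rangle-[1,w]\big\|\ge c_NL^{-1/3}.$$

*Proof.* See C.3.

## 6 Summary and conclusion

The factor that reconciles scale invariance with entropy dissipation in [10] changes the wave speeds by an amount that does not vanish with the regularization. The sharp speed limit is $2/\sqrt e$, and narrow beams in a void follow system (8). Log-convexity of $e^\varphi-1$ restores causality. For $N\ge3$ it costs at most a logarithm in the best possible worst-case accuracy at a given conditioning.

The beam results are asymptotic, and we do not quantify their effect on the simulations in [10], which include scattering. We leave open the exact speed limit over realizable states, the necessity of the logarithm in Theorem 3, and the optimal exponent for $N\le2$.

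## A Proofs for Section 3

### A.1 Proof of Theorem 1

Write $R(\beta)=\varphi(\|\beta\|)$, $r=\|\beta\|$ and $\theta=\varphi'(r)^2/\varphi''(r)$. For $\xi=[a,b]\neq0$ put $X=\xi\cdot m$. By (6), the quotient in (4) equals
$$e^{-\varphi(r)}\,\frac{\mathbb E_\beta[(v\cdot\nu)X^2]}{\mathbb E_\beta[(X+b\cdot\nabla R)^2]+b^\top\nabla^2R\,b}.\tag{11}$$

*Upper bound.* For $r>0$, the Hessian of $R$ has eigenvalue $\varphi''(r)$ along $\beta$ and $\varphi'(r)/r>0$ on the orthogonal complement. Hence $(b\cdot\nabla R)^2\le\theta\,b^\top\nabla^2R\,b$, and this also holds at $r=0$. The Cauchy–Schwarz inequality gives, pointwise in $v$,
$$X^2\le(1+\theta)\big((X+b\cdot\nabla R)^2+b^\top\nabla^2R\,b\big).$$
Since $v\cdot\nu<1$ almost everywhere, (11) is less than $e^{-\varphi(r)}(1+\theta)=\Sigma(r)$.

*Lower bound.* Let $p$ be a nonconstant polynomial of degree at most $N$, and write $p-\langle p\rangle=\beta\cdot m_\#$. Then $r^2=\langle(p-\langle p\rangle)^2\rangle$, and $\mathbb E=\mathbb E_\beta$ is the expectation for the density $e^p/\langle e^p\rangle$. This $\beta$ is the multiplier of the state $w=\nabla\Phi(\beta)$. Choose
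$$X=1+\theta-kY,\qquad Y=p-\mathbb E[p],\qquad k=\frac{\theta}{r\varphi'(r)}.$$
Then $b=-k\beta$, so $b\cdot\nabla R=-\theta$ and $b^\top\nabla^2R\,b=\theta$. For any $\omega\in\mathbb S^2$, (11) yields
$$S_N(\varphi)\ge e^{-\varphi(r)}\,\frac{\mathbb E[(v\cdot\omega)(1+\theta-kY)^2]}{1+\theta+k^2\,\mathbb E[Y^2]}.\tag{12}$$

The right side makes sense for every bounded nonconstant function $p$, and it is continuous under bounded almost everywhere convergence. Every such function is a limit of polynomials in this sense. The right side therefore bounds $\liminf_NS_N$ from below for all these $p$.

Fix $r>0$. For large $M$, let $p$ be $M$ times the indicator of a cap centered at $\omega$, whose normalized area $A\le\frac12$ satisfies $M^2A(1-A)=r^2$. The complement of the cap has probability at most $e^{-M}/A\le M^2e^{-M}/r^2$. As $M\to\infty$, the cap shrinks to $\omega$, so
$$\mathbb E[v\cdot\omega]\to1,\qquad\mathbb E[Y^2]\le M^4e^{-M}/r^2\to0.$$
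The right side of (12) then tends to $\Sigma(r)$. The value $r=0$ is covered by the continuity of $\Sigma$. ∎

### A.2 Proofs of Corollaries 1 and 2

For the quadratic penalty, $\Sigma=(1+y)e^{-y/2}$ with $y=\gamma r^2$. Its maximum is $2/\sqrt e$, attained at $y=1$. This proves the first part of Corollary 1.

For fixed $N$, apply (12) to $p=-M(1-v\cdot\omega)^N$, with $M$ chosen so that $\gamma r^2=1$. Then $\theta=k=1$, and $M\to\infty$ as $\gamma\to0$. The variable $1-v\cdot\omega$ is uniform on $[0,2]$ under $\langle\cdot\rangle$. Hence under $\mathbb E$ the variable $-p$ has a density proportional to $y^{1/N-1}e^{-y}$ on $[0,2^NM]$. Its moments converge to those of a Gamma distribution, so $\mathbb E[Y^2]\to1/N$. Since $v\cdot\omega=1-(-p/M)^{1/N}$, the right side of (12) tends to $e^{-1/2}(4+1/N)/(2+1/N)$. This is at least $5/(3\sqrt e)>1$. ∎

For Corollary 2, put $G=e^\varphi-1$. By Theorem 1, causality at all orders is equivalent to $\Sigma\le1$, that is, to $\varphi'^2\le G\varphi''$. A direct computation gives
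$$GG''-G'^2=e^\varphi\,(G\varphi''-\varphi'^2).$$
Thus positivity and log-convexity of $G$ imply $\Sigma\le1$.

Conversely, if $\Sigma\le1$, then $G$ is positive and log-convex on $(0,\infty)$. A convex function is bounded below on bounded intervals, so $G(0)>0$. The identity then gives log-convexity on $\mathbb R$.

Finally, if $\varphi(0)=0$, then $G(0)=0$ and hence $\sup\Sigma>1$. Theorem 1 gives $S_N>1$ for all large $N$. ∎

### A.3 Proof of Lemma 1

Let $B$ be a small closed ball around $u^*=[1,w^*]$ whose normalized moments lie in $W$. Then $h_k\to h$ uniformly on $B$. Suppose that $\lambda^k_{\max}\le\lambda$ on $B$ along a subsequence.

By the strict convexity of $h$, there is an open ball $B'$ around $\nabla h(u^*)$ with the following property. For $g\in B'$ and large $k$, the functions $g\cdot u-h_k(u)$ and $g\cdot u-h(u)$ are larger at $u^*$ than anywhere on $\partial B$. Being concave, they attain their global maxima inside $B$. Hence $(h_k)_*$ is $C^2$ on $B'$ and converges uniformly there to $h_*$.

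By (4), the function $\lambda(h_k)_*-\nu\cdot j_*$ is convex on $B'$ for every $\nu$. So is its limit $\lambda h_*-\nu\cdot j_*$. Applying (4) again gives $\lambda_{\max}(u^*)\le\lambda$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 2

**Step 1: rescaled entropy variables.** Split $\mathbb R^n=\mathcal T\oplus\mathcal N$ orthogonally, where $\mathcal T$ is the tangent plane of the embedded surface $m_\#(\mathbb S^2)$ at $m_\#(\omega)$. Denote the projections by $\Pi_{\mathcal T}$ and $\Pi_{\mathcal N}$.

For $c\in\mathcal T$, let $l(c)\in\mathbb R^2$ be the gradient of $c\cdot m_\#$ at $\omega$. The map $l$ is an isomorphism. For $b\in\mathcal N$, the function $b\cdot m_\#$ is critical at $\omega$. Let $-B(b)$ be its Hessian there, so that
$$\operatorname{tr}B(b)=D\,b\cdot d.\tag{13}$$
Let $\mathcal B\subset\mathcal N$ be the open set of those $b$ for which $B(b)>0$ and $\omega$ is the only maximizer of $b\cdot m_\#$. By (1),
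$$d\cdot m_\#(v)=D^{-1}\sum_{\ell=1}^N\ell(\ell+1)(2\ell+1)P_\ell(v\cdot\omega).$$
This function is axisymmetric and is maximal only at $\omega$. With (13), it follows that $B(d)=\frac D2I$ and $sd\in\mathcal B$ for all $s>0$.

Put $\delta=\gamma^{1/4}$. Define new variables $z=(a,c,b)\in\mathbb R\times\mathcal T\times\mathcal N$ by
$$g\cdot m(v)=a+\log(D/\delta^2)+(\delta^{-1}c+\delta^{-2}b)\cdot\big(m_\#(v)-m_\#(\omega)\big).$$
In these variables $\gamma\|\beta\|^2=\|b\|^2+\delta^2\|c\|^2$. Set $U_\delta(z)=h_*(g)$ and $V_\delta(z)=j_*(g)$. The substitution is affine and invertible, so (3) is equivalent to
$$\partial_t\nabla U_\delta(z)+\sum_{i=1}^3\partial_{x_i}\nabla V_{\delta,i}(z)=0.\tag{14}$$
The conserved variables are
$$\nabla U_\delta=u_0\Big(1,\ \delta^{-1}\Pi_{\mathcal T}\big(w-m_\#(\omega)\big),\ \delta^{-2}\Pi_{\mathcal N}\big(w-m_\#(\omega)\big)\Big).\tag{15}$$

**Step 2: convergence of the potentials.** Let $\Omega=\mathbb R\times\mathcal T\times\mathcal B$. Use normal coordinates $v=\exp_\omega(\delta y)$ with $\|y\|<\pi/\delta$. The area element is at most $\delta^2dy$ and is asymptotic to it.

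The $\mathcal T$- and $\mathcal N$-components of $m_\#(v)-m_\#(\omega)$ are $O(\delta\|y\|)$ and $O(\delta^2\|y\|^2)$, respectively. For $z$ in a compact subset of $\Omega$, the definition of $\mathcal B$ gives
$$g\cdot m-\log(D/\delta^2)\le C+C\|y\|-C^{-1}\|y\|^2.$$
Each derivative in $z$ contributes a factor bounded by $C(1+\|y\|^2)$. By dominated convergence, $\langle e^{g\cdot m}\rangle$ converges with all derivatives, locally uniformly on $\Omega$, to
$$Z(z)=\frac D{4\pi}\int_{\mathbb R^2}e^{a+l(c)\cdot y-\frac12y^\top B(b)y}\,dy=\frac{D}{2\sqrt{\det B(b)}}\exp\Big(a+\tfrac12l(c)^\top B(b)^{-1}l(c)\Big).$$
In the same sense,
$$U_\delta\to U_0:=e^{\|b\|^2/2}Z,\qquad V_\delta\to V_0:=\omega Z.$$

We claim that $\nabla^2U_0$ is positive definite. The second derivative of $\log U_0$ in a direction $(a',c',b')$ is
$$\|b'\|^2+\operatorname{Var}\big(l(c')\cdot y-\tfrac12y^\top B(b')y\big),$$
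where the variance is taken for the Gaussian density defining $Z$. It is positive unless $b'=0$ and $c'=0$. Since $\partial_a\log U_0=1$, the claim follows.

**Step 3: the limit system.** At a point $z=(a,0,sd)$ we have $Z=e^a/s$ and $\nabla_cZ=0$. By (13), $\nabla_b\log Z=-d/s$. Writing $\rho=U_0=e^{a+s^2/2}/s$, we obtain
$$\nabla U_0=\rho\,\big(1,\,0,\,(s-s^{-1})d\big),\qquad\nabla Z=\rho e^{-s^2/2}\big(1,\,0,\,-s^{-1}d\big).\tag{16}$$
Hence $z=(a,0,sd)$ solves (14) with $\delta=0$ exactly when $(\rho,s)$ solves (8). Restricting the potentials to these points shows that (8) is symmetric hyperbolic in $(a,s)$. Let $z^0$ correspond to the given solution.

**Step 4: the data.** Put $z_*=(\log s_0-s_0^2/2,\,0,\,s_0d)$. By (7), the right side of (15) at $[1,w_\gamma]$ converges to $\nabla U_0(z_*)$. Step 2 and the inverse function theorem show that its preimage under $\nabla U_\delta$ converges to $z_*$. Multiplying a state by $\rho^{\rm in}$ only adds $\log\rho^{\rm in}$ to $a$. Thus $z^\delta(0)-z^0(0)$ is a constant vector that tends to zero.

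**Step 5: stability.** We use the classical theory of symmetric hyperbolic systems [8, Chapter 2]. Smooth data give a unique local smooth solution. It continues as long as its $H^3$ norm stays bounded and its values stay in a compact subset of the state space.

Let $A^0_\delta=\nabla^2U_\delta$, $A^i_\delta=\nabla^2V_{\delta,i}$ and $\partial_0=\partial_t$. The difference $\zeta=z^\delta-z^0$ satisfies
$$\sum_{i=0}^3A^i_\delta(z^\delta)\,\partial_i\zeta=-\sum_{i=0}^3\big(A^i_\delta(z^\delta)-A^i_0(z^0)\big)\partial_iz^0.$$
Recall that $H^3(\mathbb T^3)\subset C^1$. As long as $\|\zeta\|_{H^3}$ is below a small fixed constant, $z^\delta$ stays in a fixed compact subset of $\Omega$. On this set, Step 2 shows that the coefficients and their derivatives are uniformly bounded and that $A^0_\delta$ is uniformly positive definite. It also shows that the right side has $H^3$ norm at most $C\|\zeta\|_{H^3}+o(1)$.

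The standard energy estimate for
$$\mathcal H(t)=\sum_{|\alpha|\le3}\int\partial^\alpha\zeta\cdot A^0_\delta(z^\delta)\,\partial^\alpha\zeta\,dx$$
therefore reads $\mathcal H'\le C\mathcal H+o(1)$, with $C$ independent of $\delta$. By Step 4, $\mathcal H(0)=o(1)$. Gronwall's inequality and the continuation criterion show that $z^\delta$ exists on $[0,T]$ for small $\delta$ and converges to $z^0$ in $C([0,T];H^3)$.

Finally, (15) gives $u^\gamma_0\to\rho$ and $w\to m_\#(\omega)$, and $\gamma\|\beta\|^2=\|b\|^2+\delta^2\|c\|^2\to s^2$. ∎

### B.2 Proof of Corollary 3

The linearization of (8) at $(\rho,s)=(1,1)$ is
$$\partial_t\begin{bmatrix}\rho'\\s'\end{bmatrix}+\frac1{\sqrt e}\begin{bmatrix}1&-1\\-\frac12&1\end{bmatrix}\omega\cdot\nabla_x\begin{bmatrix}\rho'\\s'\end{bmatrix}=0.$$
Its speeds are $\lambda_\pm$, with eigenvectors $(1,\mp1/\sqrt2)$.

(i) By Steps 2 and 4, the speeds of (3) converge to the eigenvalues of $\nabla^2Z$ relative to $\nabla^2U_0$ at $z_*$. By (16), both Hessians preserve the plane spanned by $(1,0,0)$ and $(0,0,d)$. Their relative eigenvalues on this plane are $\lambda_\pm$.

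(ii) The vector $(1,0)$ is the average of the two eigenvectors, which gives the stated linear term. The linear approximation solves (8) up to a smooth residual of size $O(\kappa^2)$. The energy estimate of Step 5, applied to (8), gives existence for small $\kappa$ and bounds the remainder.

(iii) Take $w_\gamma$ from the heat kernel at time $\tau=\gamma$. Let $t=\frac14$, let $B$ be the ball of radius $0.03\,t$ around the origin, and let $\psi$ be supported in $B$ with $\psi(0)=1$. The point $x=\lambda_+t\omega$ satisfies $\operatorname{dist}(x,B)>t$. By (ii), $\rho(t,x)>1$ for a small fixed $\kappa>0$. Theorem 2 then gives $u^\gamma_0(t,x)>1$ for all small $\gamma$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 3

Write $\varphi_\varepsilon(r)=\chi(z)$, where $z=\varepsilon^2r^2$ and
$$\chi(z)=\log\big(1+\varepsilon e^z+e^{(z-1)/\varepsilon}\big)\ge\max\{z-1,0\}.$$
The weights $\pi_0=e^{-\chi}$, $\pi_1=\varepsilon e^{z-\chi}$ and $\pi_2=e^{(z-1)/\varepsilon-\chi}$ sum to one. The derivatives $\chi'$ and $\chi''$ are the mean and variance of the values $0,1,1/\varepsilon$ under these weights. In particular, $\chi$ is convex, $\chi(0)\le1$, and $\varepsilon/2\le\chi'(0)\le\chi'\le1/\varepsilon$.

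*Part (ii).* The Hessian of $\varphi_\varepsilon(\|\beta\|)$ has eigenvalues $2\varepsilon^2\chi'$ and $2\varepsilon^2\chi'+4\varepsilon^2z\chi''$. Both are at least $\varepsilon^3$, so $\varphi_\varepsilon$ is a penalty.

For $z\le1$ we have $\varepsilon^2\chi''\le\frac14$. For $z\ge1$ we have $\varepsilon^2\chi''\le\pi_0+\pi_1\le(1+e/2)e^{1-z}$. Both eigenvalues are therefore at most $11$. Finally, $0\le\nabla^2\Lambda\le(N+1)^2I$ by (1).

*Part (i).* The function $e^{\varphi_\varepsilon}-1$ is a sum of two log-convex functions, hence log-convex. Corollary 2 applies.

*Part (iii).* Put $Y=z\chi'(z)$. Convexity gives $\beta\cdot\nabla\Lambda\ge\Lambda$ and $\chi\le\chi(0)+Y$. Hence
$$\hat h(w)+1=(\beta\cdot\nabla\Lambda-\Lambda)+2Y-\chi\ge Y-1.\tag{17}$$
For $z\le\frac12$ we have $\chi'\le\varepsilon\sqrt e+\varepsilon^{-1}e^{-1/(2\varepsilon)}\le2$. It follows that $\chi'\le2+2Y$ for all $z\geq0$. By (6),
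$$\frac{u-\langle mf_u\rangle}{u_0}=(\pi_1+\pi_2)\,\mathbb E_\beta[m]+[0,\,2\varepsilon^2\chi'\beta].$$
Here $\pi_1\le e\varepsilon$, $\pi_2\le\varepsilon\chi'$, and $2\varepsilon^2\chi'\|\beta\|=2\varepsilon\sqrt z\,\chi'\le\varepsilon(\chi'+Y)$. The norm of the right side is thus at most
$$\varepsilon\big((N+1)(e+2+2Y)+2+3Y\big)\le6(N+1)\,\varepsilon\,(1+Y).$$
Together with (17), this proves (iii).

*Part (iv).* Let $p=\beta\cdot m_\#$ attain its maximum at $v_*$. On each great circle, $p$ is a trigonometric polynomial of degree at most $N$. By Bernstein's inequality, its second derivative is bounded by $N^2(N+1)\|\beta\|$. Since $\vartheta^2\le\frac{\pi^2}2(1-\cos\vartheta)$ on $[0,\pi]$, we get
$$p(v)\ge p(v_*)-\tfrac A2(1-v\cdot v_*),\qquad A=5(N+1)^3\|\beta\|.$$
Averaging the exponential over the sphere gives
$$e^{\Lambda(\beta)-p(v_*)}\ge\frac{1-e^{-A}}A\ge\frac1{1+A}.$$
For $w\in K$ we have $\beta\cdot w\le p(v_*)$. With $A_0=5(N+1)^3/\varepsilon$, definition (5) yields
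$$\hat h(w)+1\le\sup_{z\ge0}\big(\log(1+A_0\sqrt z)-\max\{z-1,0\}\big)=\log(1+A_0).\qquad∎$$

### C.2 Proof of Theorem 4

Mass is conserved, so Jensen's inequality gives $\int u_0\log u_0\,dx\ge0$. The entropy inequality and Theorem 3(iv) then imply
$$\int u_0\big(\hat h(w)+3\big)dx\le3+\int h(u^{\rm in})\,dx\le\ell_\varepsilon+\int u^{\rm in}_0\log u_0^{\rm in}\,dx.$$
Now (10) follows from Theorem 3(iii). Denote its right side by $\mathcal D$, so that $\mathcal D\le C\varepsilon\log(1/\varepsilon)$.

For a polynomial $p=\xi\cdot m$, write $u[p]=\xi\cdot u$. Put $r(v)=\min_i\|v-\omega_i\|$. The polynomial $q=\prod_i(1-v\cdot\omega_i)$ has degree $k\le N$ and satisfies $q\ge c\,r^2$ for some $c>0$. Since $Q=0$, the integral $\int u[q]\,dx$ keeps its initial value zero. By (10), $\int\langle qf_u\rangle dx\le C\mathcal D$. As $\langle f_u\rangle\le u_0$, the Cauchy–Schwarz inequality gives
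$$\int\langle rf_u\rangle\,dx\le C\sqrt{\mathcal D}.\tag{18}$$

Define
$$p_i=\prod_{j\ne i}\frac{1-v\cdot\omega_j}{1-\omega_i\cdot\omega_j},\qquad\rho_i=u[p_i].$$
Then $\rho_i(0)=\rho^{\rm in}_i$. The functions $m-\sum_ip_i\,m(\omega_i)$ and $(v-\omega_i)p_i$ vanish at every $\omega_j$, so they are bounded by $Cr$. By (10) and (18),
$$\Big\|u-\sum_i\rho_i\,m(\omega_i)\Big\|_{L^1}\le C\sqrt{\mathcal D}.$$
Moreover, $\partial_t\rho_i+\omega_i\cdot\nabla\rho_i=-\nabla\cdot F_i$ in the weak sense, where
$$F_i=\langle(v-\omega_i)p_if_u\rangle+\omega_i\big(\langle p_if_u\rangle-\rho_i\big),\qquad\|F_i\|_{L^1}\le C\sqrt{\mathcal D}.$$
Testing this equation on $0\le t'\le t$ with $\psi(x+(t-t')\omega_i)$ and summing over $i$ proves the claim. ∎

### C.3 Proof of Theorem 5

The idea is that $\Lambda$ is almost affine along certain long segments of multipliers that any accurate closure must use. Below, positive constants $c,c_0,C$ depend only on $N$.

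**Lemma 2.** *Let $N\ge3$. For all large $M$ there is an affine map $\tau\mapsto\beta_\tau$ on $[-1,1]$ such that*

*(a) $\|\beta_1-\beta_0\|\ge cM$;*

*(b) $\partial_\tau^2\Lambda(\beta_\tau)\le C/M$;*

*(c) $K$ contains the closed ball of radius $c_0/M$ around each point $\nabla\Lambda(\beta_\tau)$.*

*Proof.* Write $N-3=2k+l$ with $l\in\{0,1\}$, and fix $0<\mu_1<\dots<\mu_k<1$. The coordinate $\mu=v_3$ is uniform on $[-1,1]$ under $\langle\cdot\rangle$. Set
$$q(\mu)=\mu^2(1-\mu)^l\prod_{j=1}^k(\mu-\mu_j)^2,\qquad\deg q=N-1.$$
By Hermite interpolation, there is a polynomial $P$ of degree at most $N-2$ with
$$P(0)=P'(0)=0,\qquad P(\mu_j)=1,\quad P'(\mu_j)=0,\qquad P(1)=\tfrac12\ \text{ if }l=1.$$
Define $\beta_\tau$ by $\beta_\tau\cdot m_\#=p_\tau-\langle p_\tau\rangle$, where
$$p_\tau=-M(1+\tau\mu/2)\,q-P\log M.$$
Since $\mu q$ is not constant, (a) holds.

Each zero $y$ of $q$ has a fixed small neighborhood $I_y$ in $[-1,1]$ on which $|P-P(y)|\le Cq$. For large $M$,
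$$M^{-P(y)}e^{-2Mq}\le e^{p_\tau}\le M^{-P(y)}e^{-Mq/4}\quad\text{on }I_y,\tag{19}$$
and $e^{p_\tau}\le e^{-cM}$ outside these neighborhoods. For each fixed $a>0$, the integral of $M^{-P(y)}e^{-aMq}$ over $I_y$ has order $M^{-1/2}$ if $y=0$, and order $M^{-3/2}$ otherwise. Hence $\langle e^{p_\tau}\rangle$ has order $M^{-1/2}$.

Using $(Mq)^2e^{-Mq/4}\le Ce^{-Mq/8}$, we obtain (b):
$$\partial_\tau^2\Lambda(\beta_\tau)\le\mathbb E_{\beta_\tau}[(M\mu q)^2]\le CM^{1/2}\Big(\int_{\mathbb R}\mu^2e^{-cM\mu^2}d\mu+M^{-3/2}\Big)\le\frac CM.$$

For (c), we first show that for large $M$, every polynomial $G\ge0$ on $[-1,1]$ of degree at most $N$ satisfies
$$M\,\mathbb E_{\beta_\tau}[G]\ge c\,\langle G\rangle.\tag{20}$$
By (19), the left side is at least a constant multiple of
$$M\int_{-1}^1G\Big(\frac y{\sqrt M}\Big)dy+\sum_j\int_{-1}^1G\Big(\mu_j+\frac y{\sqrt M}\Big)dy+l\int_0^1G\Big(1-\frac yM\Big)dy.$$
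By the equivalence of norms on polynomials in $y$, the first term is at least $c\,(|G(0)|+|G'(0)|+|G''(0)|)$.

If (20) failed, this expression would tend to zero along a sequence with $M\to\infty$ and $\langle G\rangle=1$. A subsequence of these polynomials would converge to a nonzero $G_\infty\ge0$. This limit would vanish to third order at $0$, at each $\mu_j$, and at $1$ if $l=1$. Nonnegativity forces order at least four at $0$ and order at least two at each $\mu_j$. That makes $4+2k+l=N+1$ zeros, which is impossible. This proves (20).

Now let $\xi\in\mathbb R^n$ be a unit vector, and put $F=\max_v(\xi\cdot m_\#)-\xi\cdot m_\#\ge0$. By compactness, $\langle F\rangle=\max_v(\xi\cdot m_\#)\ge c$. The average of $F$ over rotations about the $v_3$-axis is a nonnegative polynomial in $\mu$ of degree at most $N$. Since $p_\tau$ is axisymmetric, (20) gives
$$\max_{w\in K}\xi\cdot w-\xi\cdot\nabla\Lambda(\beta_\tau)=\mathbb E_{\beta_\tau}[F]\ge c_0/M.$$
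This holds for every unit vector $\xi$, and $K$ is closed and convex, so (c) follows. ∎

*Proof of Theorem 5.* Let $E>0$ be any upper bound for the supremum in the theorem. Since $L\ge1$, we may assume that $E$ is smaller than a constant depending on $N$.

Let $\Psi$ be the Legendre dual of $\hat h+1$, and write $\beta(w)=\nabla\hat h(w)$. By (2),
$$\langle mf_{[1,w]}\rangle=e^{\Lambda(\beta(w))-\Psi(\beta(w))}\,[1,\nabla\Lambda(\beta(w))].$$
Consequently, for all $w\in K$,
$$|\Lambda(\beta(w))-\Psi(\beta(w))|\le2E,\qquad\|\nabla\Lambda(\beta(w))-w\|\le(N+2)E.\tag{21}$$

Apply Lemma 2 with $M=c_0/((N+2)E)$. By (c) and (21), the continuous map
$$w\mapsto\nabla\Lambda(\beta_\tau)+w-\nabla\Lambda(\beta(w))$$
sends $K$ into itself. Brouwer's theorem provides a fixed point $w$. Since $\nabla\Lambda$ is injective, $\beta(w)=\beta_\tau$. Thus (21) gives $|\Lambda(\beta_\tau)-\Psi(\beta_\tau)|\le2E$ for all $\tau\in[-1,1]$.

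The Legendre dual of a convex function with $L$-Lipschitz gradient is $1/L$-strongly convex. With (a) and (b), this gives
$$\frac{c^2M^2}L\le\Psi(\beta_1)+\Psi(\beta_{-1})-2\Psi(\beta_0)\le\frac CM+8E\le\frac{C'}M.$$
Hence $M^3\le CL$, which is the bound $E\ge c_NL^{-1/3}$. ∎
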